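# Worst-Case Errors on Index-One Singular Systems with Few Transposed Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real singular $n\times n$ matrix, and let $\theta<\pi/2$ bound the largest principal angle between the null spaces of $A$ and $A^T$. Brown and Walker showed that GMRES is guaranteed to find a least-squares solution of $Ax=b$ only when these spaces coincide. We determine what other methods can achieve when they differ.

Suppose that GMRES solves every consistent system in at most $m$ steps. Consider all methods, including randomized ones, that use $t$ products with $A^T$ and $o(n)$ products with $A$. Put $\tau=\tan(\theta/2)$ and $L=2\lfloor t/m\rfloor+1$. In exact arithmetic, with unrestricted nullity, and as $n\to\infty$ with $m,t,\theta$ fixed, the optimal worst-case relative error in the least-squares residual is $2\tau^L/(1-\tau^{2L})$. For the pseudo-inverse solution of a consistent system it is $2\tau^L/(1+\tau^2)$. In particular, fewer than $m$ transposed products cannot improve on the worst-case residual of GMRES.

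If instead a known residual polynomial of degree $m$ with real zeros contracts the range of $A$ by a factor $\eta<1$, then the optimal convergence factor per $m$ transposed products is $(\tau^2+\eta)/(1+\tau^2\eta)$.

**Key words.** GMRES, singular linear systems, least squares, pseudo-inverse, principal angles, transpose-free methods, lower bounds

**AMS subject classifications.** 65F10, 65F20, 68Q17

## 1. Introduction

Brown and Walker [1] identified singular systems

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\tag{1.1}$$

on which the GMRES method [13] can be trusted. If $A$ has index one, that is, $\mathcal N(A)\cap\mathcal R(A)=\{0\}$, then GMRES solves every consistent system [1, Thm. 2.6]. It reaches a least-squares solution for all right-hand sides and initial guesses precisely when $\mathcal N(A)=\mathcal N(A^T)$. In that case, started from zero on a consistent system, it reaches the pseudo-inverse solution [1, Thm. 2.4].

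Their Experiment 4.3 lies between these two conditions. There GMRES solves a consistent system to high accuracy in 23 steps, but on an inconsistent one it stops about 19% above the least-squares residual norm. We ask how much of such a gap any method can close, and how many products with $A^T$ this takes.

Let $\theta(A)$ be the largest principal angle between $\mathcal N(A)$ and $\mathcal N(A^T)$. The two conditions above are $\theta(A)<\pi/2$ and $\theta(A)=0$. For a real polynomial $p$ with $p(0)=1$, and for $0\le\eta<1$ and $0<\theta<\pi/2$, let $\mathcal G(p,\eta,\theta)$ be the class of singular matrices with

$$\theta(A)\le\theta,\qquad \|p(A)y\|\le\eta\|y\|\quad\text{for all }y\in\mathcal R(A).\tag{1.2}$$

If $p$ has degree $m$, then $m$ GMRES steps reduce the residual of any consistent system at least by the factor $\eta$. Let $\mathcal G_m(\theta)$ be the union of the classes $\mathcal G(p,0,\theta)$ with $\deg p\le m$. It consists of the singular matrices with $\theta(A)\le\theta$ for which GMRES solves every consistent system within $m$ steps.

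A *$(t,q)$-method* receives $b$ and learns about $A$ through at most $q$ matrix–vector products. At most $t$ of these are with $A^T$, and the rest are with $A$. It then returns a vector $x$. The multiplied vectors and the output may be any measurable functions of the data seen so far and of a random seed. They need not lie in a Krylov subspace.

Write $x_*=A^+b$, $r_*=b-Ax_*$ and $r=b-Ax$, and set

$$\tau=\tan(\theta/2),\qquad j=\lfloor t/m\rfloor,\qquad L=2j+1 .$$

Fix $m,t,\theta$, and let $n\to\infty$ with $2t+3m\le q=o(n)$. We show that the best worst-case errors of $(t,q)$-methods on $\mathcal G_m(\theta)$ tend to

$$\frac{\|r-r_*\|}{\|r_*\|}=\frac{2\tau^L}{1-\tau^{2L}}\quad(b\notin\mathcal R(A)),\qquad
\frac{\|x-x_*\|}{\|x_*\|}=\frac{2\tau^L}{1+\tau^2}\quad(0\ne b\in\mathcal R(A)).\tag{1.3}$$

The lower bounds hold with probability tending to one, and the upper bounds with probability one. Both errors are step functions of $t$, so transposed products help only in groups of $m$. Two examples show the roles of $\theta$ and $m$.

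*Example 1.1.* Take

$$A=\begin{pmatrix}0&-\tan\theta\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix}.$$

Since $A^2=A$, every consistent system is solved in one step. For this $b$, GMRES breaks down at once with residual norm $1$, while $\|r_*\|=\cos\theta$. One transposed product suffices, because $x_*$ is a multiple of $A^Tb$.

*Example 1.2.* Insert an intermediate coordinate, with $\delta>0$ small:

$$A=\begin{pmatrix}0&-\delta&0\\0&1&-\delta^{-1}\tan\theta\\0&0&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\\0\end{pmatrix}.$$

Consistent systems now take at most two steps. The space $\mathcal N(A^T)$ is spanned by $(1,\delta,\tan\theta)^T$, so the angle and $\|r_*\|$ have hardly changed. However, any vector built from $b$ with one product by $A^T$ and any number by $A$ has last coordinate zero. Its residual norm is therefore at least $(1+\delta^2)^{-1/2}$.

Morikuni and Rozložník [10] related the principal angles to the conditioning of GMRES on index-one systems. When $\theta(A)=0$, pseudo-inverse solutions can be found without the transpose even for inconsistent systems [5]. For general $A$, Sugihara and Hayami [16] restore range symmetry with a preconditioner that costs one transposed product per step.

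As for lower bounds, Dereziński, Epperly and Meyer [4] proved that randomized methods need $\Omega(\kappa\log(1/\varepsilon))$ products to solve nonsingular systems of condition number $\kappa$ to accuracy $\varepsilon$; see also Shamir [15]. Their hard matrices are symmetric. It is also shown in [4] that transpose-free methods need $\Omega(n)$ products on orthogonal matrices. Halikias, Hochstenbach and Townsend [7] proved a non-identifiability result for transpose-free overdetermined least squares. Chen et al. [2] determined the transpose-free complexity for normal matrices whose spectra avoid a sector. These results either forbid the transpose or count both kinds of product alike, and none involves $\theta(A)$. We know of no earlier lower bound on the number of transposed products needed when GMRES is fast on all consistent systems.

In §2 we prove the lower bounds, both for $\eta=0$ and for $\eta>0$. In §3 we give matching methods, and in §4 we work out some numerical values.

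Throughout, arithmetic is exact, norms are Euclidean, and $\mathcal N$ and $\mathcal R$ denote null space and range. A *$t$-word in $M$* is a product, possibly empty, of factors $M$ and $M^T$ in which $M^T$ occurs at most $t$ times. We put

$$\alpha=\frac{\tan\theta}{2}=\frac{\tau}{1-\tau^2},\qquad \rho=\frac{\tau^2+\eta}{1+\tau^2\eta},\qquad \ell=2m(j+1)+1 .$$

Since $\sec\theta=(1+\tau^2)/(1-\tau^2)$,

$$\frac{1+\rho}{1-\rho}=\frac{1+\eta}{1-\eta}\,\sec\theta .\tag{1.4}$$

## 2. Theoretical discussion

We address four questions:

- Can a method profit from vectors that are not generated from $b$?
- How long can the delay in Example 1.2 be sustained?
- What error does this force?
- Does the answer depend on exact termination of GMRES?

Two lemmas settle the first question. The first adapts the simulation argument of Chewi et al. [3], in the form given by Shamir [15, Lem. 4]. The only change is that the matrix is nonsymmetric and we count its transposes.

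**LEMMA 2.1.** *Fix $M\in\mathbb R^{n\times n}$ and $d\in\mathbb R^n$, and let $Q$ be a Haar-distributed orthogonal matrix. Let $x$ be the output of a $(t,q)$-method for $A=QMQ^T$, $b=Qd$. On an enlarged probability space there are independent standard Gaussian vectors $g_1,\dots,g_{q+1}$ such that, almost surely,*

$$Q^Tx\in\operatorname{span}\{\omega d,\ \omega g_1,\dots,\omega g_{q+1}:\ \omega\text{ a }t\text{-word in }M\}.$$

*Proof.* Fix the random seed. Add products with $A$ so that exactly $q$ are made, and treat $x$ as the argument of one more product with $A$.

We construct subspaces $\mathcal L_i$, beginning with $\mathcal L_0=\operatorname{span}\{d\}$. The history at stage $i$ consists of these subspaces up to $\mathcal L_i$, the restriction of $Q$ to $\mathcal L_i$, and $g_1,\dots,g_i$. We maintain two properties. The history determines everything the method has seen. Given the history, $Q$ is uniformly distributed among the orthogonal matrices with that restriction. Both hold for $i=0$.

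The history determines the next argument $y$. Write $y=y'+y''$, with $y'\in Q\mathcal L_i$ and $y''\perp Q\mathcal L_i$. If $y''\neq0$, then $Q^Ty''/\|y''\|$ is conditionally uniform on the unit sphere of $\mathcal L_i^\perp$. Multiply it by an independent chi variable with $\dim\mathcal L_i^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $\mathcal L_i$. Call the result $g_{i+1}$. If $y''=0$, draw $g_{i+1}$ afresh. In both cases $g_{i+1}$ is standard Gaussian and independent of the history, and

$$Q^Ty\in\mathcal L_i+\operatorname{span}\{g_{i+1}\}.$$

Let $\mathcal L_{i+1}=\mathcal L_i+\operatorname{span}\{Q^Ty,\ M'Q^Ty\}$, where $M'$ is $M$ or $M^T$ according to the product requested. We have revealed the preimage under $Q$ of one known vector, and then the image of another. By invariance of Haar measure, both properties persist.

The number of factors $M^T$ needed to generate $\mathcal L_i$ from $d,g_1,\dots,g_i$ increases only at a transposed product, and then by at most one. Since $Q^Tx\in\mathcal L_{q+1}$, the lemma follows. □

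**LEMMA 2.2.** *Let $V\in\mathbb R^{\ell\times\ell}$ and $b_0,a\in\mathbb R^\ell$, with $\|a\|=1$ and $a^T\omega b_0=0$ for every $t$-word $\omega$ in $V$. Let $0<\varepsilon<1$ and*

$$n\ge 2\ell^2(q+1)/\varepsilon^2.\tag{2.1}$$

*Let $M=\operatorname{diag}(V,\dots,V,0)\in\mathbb R^{n\times n}$ contain $N=\lfloor n/\ell\rfloor$ copies of $V$, and let $d=(b_0,0,\dots,0)$. For every $(t,q)$-method there is an orthogonal $Q$ such that, for $A=QMQ^T$ and $b=Qd$, with probability at least $1-\varepsilon$,*

$$\|x-x_*\|\ge\sqrt{1-\varepsilon}\,|a^TV^+b_0|,\qquad
\|VV^+a\|\,\|r-r_*\|\ge\sqrt{1-\varepsilon}\,|a^T(I-VV^+)b_0| .$$

*Proof.* First take $Q$ random as in Lemma 2.1. For $y\in\mathbb R^n$, let $y^{(1)},\dots,y^{(N)}$ be its blocks of length $\ell$, and put $Hy=(a^Ty^{(\nu)})_{\nu=1}^N$. Then $\|Hy\|\le\|y\|$ for all $y$, and $\|Hy\|\le\|VV^+a\|\,\|y\|$ for $y\in\mathcal R(M)$.

Let $\mathcal S\subseteq\mathbb R^N$ be spanned by the $\ell(q+1)$ vectors $(e_k^Tg_i^{(\nu)})_{\nu=1}^N$. For every $t$-word $\omega$ in $M$, we have $H\omega g_i\in\mathcal S$ and $H\omega d=0$. Hence $HQ^Tx$ and $HQ^Tr$ lie in $\mathcal S$. On the other hand,

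$$HQ^Tx_*=(a^TV^+b_0)\,e_1,\qquad HQ^Tr_*=\big(a^T(I-VV^+)b_0\big)\,e_1 .$$

Since $Q^T(r-r_*)\in\mathcal R(M)$, both asserted inequalities hold whenever $\operatorname{dist}(e_1,\mathcal S)^2\ge1-\varepsilon$.

The vectors spanning $\mathcal S$ are independent standard Gaussians. So the projection of $e_1$ onto $\mathcal S$ has expected squared norm $\ell(q+1)/N\le\varepsilon^2$. By Markov's inequality, the required event has probability at least $1-\varepsilon$. Averaging over $Q$ gives a fixed $Q$ with the stated property. □

The matrix $A$ in this lemma satisfies (1.2) whenever $V$ does. It remains to construct $V$. We take a hard chain, as is customary in oracle lower bounds [11], and subdivide each link into $m$ parts. Slowing a chain by inserting paths is a device known from distributed optimization [14]. Here it must be done without disturbing the angle, and GMRES must still converge in $m$ steps however long the chain is.

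The data for the construction are

- a polynomial $p(\lambda)=\prod_{s=1}^m(1-\lambda/\lambda_s)$ with real nonzero $\lambda_s$;
- numbers $0\le\eta<1$ and $0<\delta\le1$;
- weights $c_1,\dots,c_{2j+2}\ge0$.

Label an orthonormal basis of $\mathbb R^\ell$ as

$$u_0,\dots,u_{j+1},\qquad w_0,\dots,w_j,\qquad f_{k,s}\quad(1\le k\le2j+2,\ 1\le s\le m-1).$$

With $w_{-1}=0$, define for $0\le i\le j$

$$h_{2i+1}=c_{2i+1}u_i-\eta w_{i-1},\qquad h_{2i+2}=c_{2i+2}u_{i+1},\qquad z_i=w_i-h_{2i+1}-h_{2i+2}.$$

Let $\delta_k=\delta^2/\sqrt m$ for odd $k$ and $\delta_k=\delta/\sqrt m$ for even $k$, and abbreviate $f_{k,0}=\delta_kh_k$. Define $U$ by

$$\begin{aligned}
Uu_i&=0,\\
Uf_{k,s}&=\lambda_s\,(f_{k,s}-f_{k,s-1})\qquad(1\le s\le m-1),\\
Uw_i&=\lambda_m\big(w_i-\delta_{2i+1}^{-1}f_{2i+1,m-1}-\delta_{2i+2}^{-1}f_{2i+2,m-1}\big).
\end{aligned}\tag{2.2}$$

For $\eta=0$, the graph of $U$ is a zigzag path with valleys $u_i$, peaks $w_i$, and slopes of length $m$. Multiplication by $U$ moves only downhill, and each uphill step needs a multiplication by $U^T$.

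We use the following smaller matrices, indexed from $0$. Let $S$ be the matrix of order $j+1$ with ones on the first subdiagonal and zeros elsewhere. Let $C$ be the $(j+1)\times(j+2)$ bidiagonal matrix with $C_{ii}=c_{2i+1}$ and $C_{i,i+1}=c_{2i+2}$. With $Z=(z_0,\dots,z_j)$, put

$$G=Z^TZ=(I+\eta S)(I+\eta S)^T+CC^T.\tag{2.3}$$

Finally, let $\Pi$ be the orthogonal projector onto $\mathcal R(U)$.

**LEMMA 2.3.**

(i) *For every $t$-word $\omega$ in $U$, $w_j^T\omega u_0=0$.*

(ii) *As $\delta\to0$, we have $\tan\theta(U)\to\|(I+\eta S)^{-1}C\|$ and*

$$u_0^T\Pi w_j\to-c_1(G^{-1})_{0j},\qquad \|\Pi w_j\|^2\to(G^{-1})_{jj},\qquad \|(I-\Pi)u_0\|^2\to1-c_1^2(G^{-1})_{00}.$$

(iii) *If $\eta=0$, the restrictions of $p(U)$ to $\mathcal R(U)$ and of $p(U^T)$ to $\mathcal R(U^T)$ vanish. If $\eta>0$ and $\|ZS^Ty\|\le\|Zy\|$ for all $y$, their norms have limits at most $\eta$ as $\delta\to0$.*

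*Proof.* (i) Assign depth $im$ to $u_i$, depth $im+s$ to $f_{2i+1,s}$, and depth $(i+1)m$ to $w_i$ and to each $f_{2i+2,s}$. By (2.2), the image of a basis vector involves only basis vectors of the same depth or of depth one less. Thus $U$ does not raise the largest depth in the support of a vector, and $U^T$ raises it by at most one. The depth of $u_0$ is $0$, and that of $w_j$ is $(j+1)m>t$.

(ii) Let $\mathcal X$ be the span of the $w_i$ and the $f_{k,s}$ with $s\ge1$. Let $E$ be the orthogonal projector onto $\mathcal X$, and put $\bar U=EU|_{\mathcal X}$. For $i=0,\dots,j$ in turn, list the $f_{2i+1,s}$, then the $f_{2i+2,s}$, then $w_i$. In this order $\bar U$ is triangular with nonzero diagonal. Hence $\mathcal N(U)=\mathcal X^\perp$ and $\mathcal R(U^T)=\mathcal X$.

By (2.2), $y\in\mathcal N(U^T)$ if and only if

$$y^Tf_{k,s}=\delta_k\,y^Th_k\quad\text{for all }k,s,\qquad Z^Ty=0 .$$

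So $\mathcal N(U^T)=\{v+Y_\delta v:v\in\mathcal X^\perp\}$ for a linear map $Y_\delta:\mathcal X^\perp\to\mathcal X$. The $w$-components of $Y_\delta$ are given by $(I+\eta S)^{-1}C$, and its $f$-components tend to zero. Since $\tan\theta(U)=\|Y_\delta\|$, the first limit follows.

Also, $\mathcal R(U)=\{y-Y_\delta^Ty:y\in\mathcal X\}$. This space converges to the orthogonal sum of $\mathcal R(Z)$ and the span of the $f_{k,s}$ with $s\ge1$. On the span of the $u_i$ and $w_i$, therefore, $\Pi$ converges to $ZG^{-1}Z^T$. The remaining limits follow from $Z^Tu_0=-c_1e_0$ and $Z^Tw_j=e_j$.

(iii) Give $f_{k,s}$ level $s$ and $w_i$ level $m$. The factor $I-\bar U/\lambda_s$ sends level $s$ to level $s-1$, where level $0$ is read as level $m$. Apply the $m$ commuting factors of $p(\bar U)$ in cyclic order, starting at the level of the given vector. This gives

$$p(\bar U)w_i=-\eta w_{i-1},\qquad p(\bar U)f_{2i+2,s}=0,\qquad p(\bar U)f_{2i+1,s}=-\eta\,(f_{2i-1,s}+\delta f_{2i,s}),\tag{2.4}$$

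where the last expression means zero for $i=0$. The restriction of $p(U^T)$ to $\mathcal X$ is $p(\bar U)^T$, so (2.4) proves the claims for $U^T$.

Next, $EU=\bar UE$, and $E$ maps $\mathcal R(U)$ onto $\mathcal X$ with inverse $I-Y_\delta^T$. Therefore

$$p(U)\Pi=(I-Y_\delta^T)\,p(\bar U)\,E\Pi .$$

This vanishes if $\eta=0$. In general it converges as $\delta\to0$. On the span of the $f_{k,s}$, the limit acts as $\eta$ times a partial isometry of that space. On $\mathcal R(Z)$ it acts as $Zy\mapsto-\eta ZS^Ty$, because $Ez_i=w_i+\eta w_{i-1}$. It vanishes on the orthogonal complement of these two mutually orthogonal spaces. Under the stated hypothesis its norm is at most $\eta$. □

By (i), Lemma 2.2 applies in two ways. Put

$$\gamma=|u_0^T\Pi w_j|\,/\,\|\Pi w_j\| .$$

The choice $(V,b_0,a)=(U,u_0,w_j)$ gives an inconsistent system with

$$\|b\|=1,\qquad \|r_*\|=\|(I-\Pi)u_0\|,\qquad \|r-r_*\|\ge\sqrt{1-\varepsilon}\;\gamma .\tag{2.5}$$

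The choice $(V,b_0,a)=(U^T,U^Tw_j,u_0)$ is admissible by transposing (i). Here $V^+b_0=\Pi w_j$, so it gives a consistent system with

$$\|x-x_*\|\ge\sqrt{1-\varepsilon}\;\gamma\,\|x_*\| .\tag{2.6}$$

Each inequality holds with probability at least $1-\varepsilon$. Note also that $\theta(U^T)=\theta(U)$. We now choose the weights.

**THEOREM 2.4.** *Let $p$ have degree $m\ge1$, real zeros, and $p(0)=1$. Let $0<\theta<\pi/2$ and $0<\varepsilon<1$, and assume* (2.1). *For every $(t,q)$-method the following hold.*

(a) *There are an $n\times n$ matrix $A\in\mathcal G(p,0,\theta)$ and $b\notin\mathcal R(A)$ such that, with probability at least $1-\varepsilon$,*

$$\|r-r_*\|\ge(1-\varepsilon)\,\frac{2\tau^L}{1-\tau^{2L}}\,\|r_*\| .$$

(b) *There are an $n\times n$ matrix $A\in\mathcal G(p,0,\theta)$ and $0\neq b\in\mathcal R(A)$ such that, with probability at least $1-\varepsilon$,*

$$\|x-x_*\|\ge(1-\varepsilon)\,\frac{2\tau^L}{1+\tau^2}\,\|x_*\| .$$

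*Proof.* Take $\eta=0$ and $c_{L+1}=0$. It suffices to find weights with $\|C\|\le\tan\theta$ for which the limit of $\gamma/\|(I-\Pi)u_0\|$ in case (a), or of $\gamma$ in case (b), is the corresponding constant in (1.3). Indeed, we may then use the weights for a slightly smaller angle and take $\delta$ small. This gives $U,U^T\in\mathcal G(p,0,\theta)$ and loses at most another factor $\sqrt{1-\varepsilon}$ in (2.5) or (2.6).

Let $D(c_1,\dots,c_k)$ be the determinant of the tridiagonal matrix with unit diagonal, superdiagonal $c_1,\dots,c_k$ and subdiagonal $-c_1,\dots,-c_k$. It is unchanged by reversing its arguments. The numbers $D_k=D(c_1,\dots,c_k)$ satisfy

$$D_k=D_{k-1}+c_k^2D_{k-2},\qquad D_{-1}=D_0=1 .$$

Separating even and odd indices and taking a Schur complement gives $\det G=\det(I+CC^T)=D_L$. In the same way, the leading principal minor of $G$ of order $j$ is $D_{L-1}$, and $\det(G-c_1^2e_0e_0^T)=D(c_2,\dots,c_L)$. The product of the superdiagonal entries of $G$ is $c_2\cdots c_L$. Cramer's rule and Lemma 2.3(ii) now yield

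$$\gamma^2\to\frac{(c_1\cdots c_L)^2}{D_{L-1}D_L},\qquad
\frac{\gamma^2}{\|(I-\Pi)u_0\|^2}\to\frac{(c_1\cdots c_L)^2}{D_{L-1}\,D(c_2,\dots,c_L)} .\tag{2.7}$$

We use weights of the form

$$c_k^2=4\alpha^2(1-\beta_{k-1})\beta_k,\qquad \beta_0=0,\quad\beta_L=1,\quad0\le\beta_k\le1 .$$

For real $y_0,\dots,y_L$,

$$2\sum_{k=1}^Lc_ky_{k-1}y_k\le2\alpha\sum_{k=1}^L\big((1-\beta_{k-1})y_{k-1}^2+\beta_ky_k^2\big)=2\alpha\sum_{k=0}^Ly_k^2 .$$

The left side is twice the bilinear form of $C$ in the odd- and even-indexed variables. Hence $\|C\|\le2\alpha=\tan\theta$.

If $L=1$, then $c_1=\tan\theta$, and the limits in (2.7) are $\sin^2\theta$ and $\tan^2\theta$, as required. Let $L\ge3$. The roots of $\xi^2=\xi+\alpha^2$ are $\alpha/\tau$ and $-\alpha\tau$.

For (a), take $\beta_1=\dots=\beta_{L-1}=1/2$. Then $c_1^2=c_L^2=2\alpha^2$, and the intermediate weights equal $\alpha$. The recurrence gives

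$$D_k=(\alpha/\tau)^{k+1}+(-\alpha\tau)^{k+1}\qquad(0\le k\le L-1).$$

By reversal, $D(c_2,\dots,c_L)=D_{L-1}=\alpha^L(\tau^{-L}-\tau^L)$. Since $c_1\cdots c_L=2\alpha^L$, the second limit in (2.7) is $4/(\tau^{-L}-\tau^L)^2$.

For (b), change $\beta_1$ to $(1-\tau^2)/2$. Then $c_1^2=2\alpha^2(1-\tau^2)$ and $c_2^2=\alpha^2(1+\tau^2)$, and the other weights are as before. We find $D_1=\sec\theta$ and $D_2=(\alpha/\tau)\sec\theta$, so

$$D_k=(\alpha/\tau)^{k-1}\sec\theta\quad(1\le k\le L-1),\qquad D_L=(1+2\alpha\tau)D_{L-1}=D_{L-1}\sec\theta .$$

The first limit in (2.7) is therefore

$$\frac{4\alpha^{2L}(1-\tau^4)}{(\alpha/\tau)^{2L-4}\sec^3\theta}=\frac{4\tau^{2L}}{(1+\tau^2)^2}.\qquad\square$$

The method is allowed to know $p$, so information about the eigenvalues does not help. With $p(\lambda)=(1-\lambda)^m$, every nonzero eigenvalue of the hard matrix equals $1$.

For a suitable $p$, the hard matrices are also moderately conditioned. Take $\lambda_1=\dots=\lambda_{m-1}=1$ and $\lambda_m=1/\sqrt m$. Because of the factor $1/\sqrt m$ in $\delta_k$, the $f$-components of $Y_\delta$ have norm $O(\delta)$ uniformly in $m$. So $\delta$ can be chosen to depend only on $\theta$, $\varepsilon$ and $j$, and then $\|U\|=O(1)$. Solving $\bar U^Ty=g$ by substitution gives

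$$|y^Tf_{k,s}|\le\sqrt m\,\|g\|,\qquad |y^Tw_i|\le3m\delta^{-2}\|g\| .$$

Thus $\|A\|\,\|A^+\|=O(m)$, with a constant depending only on $\theta$, $\varepsilon$ and $j$.

In applications GMRES reduces the residual without terminating. The same construction covers this case.

**THEOREM 2.5.** *Keep the hypotheses of Theorem* 2.4. *Let $0<\eta<1$ and $K=\sqrt{1-\eta^2}\,\sin(\theta/2)\cos^2\theta$. Then* (a) *and* (b) *hold with $\mathcal G(p,\eta,\theta)$ in place of $\mathcal G(p,0,\theta)$ and with the respective inequalities*

$$\|r-r_*\|\ge(1-\varepsilon)K\rho^j\|b\|,\qquad \|x-x_*\|\ge(1-\varepsilon)K\rho^j\|x_*\| .$$

*Proof.* By (1.4), there is a $\mu>0$ with

$$\sqrt\mu\,(1-\rho)=1-\eta,\qquad \sqrt\mu\,(1+\rho)=(1+\eta)\sec\theta .$$

Adding these equations shows that $\mu\le\sec^2\theta$. Choose

$$c_1^2=\tfrac12(1-\eta^2)(\sec\theta-1),\qquad c_2=\dots=c_{2j+2}=c=(1+\eta)\alpha .$$

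The squares and the product of the two equations for $\mu$ give

$$\mu\rho=\eta+c^2,\qquad \mu(1+\rho^2)=1+\eta^2+2c^2,\qquad \mu=1+c_1^2+c^2 .$$

Comparing entries with (2.3), we obtain

$$G=\mu\,(I+\rho S)(I+\rho S)^T.\tag{2.8}$$

This factorization has three consequences.

First, $\|Zy\|=\sqrt\mu\,\|(I+\rho S^T)y\|$. Since $S^T$ is a contraction commuting with $I+\rho S^T$, the hypothesis of Lemma 2.3(iii) holds.

Second, put $Y=(I+\eta S)^{-1}C$. Then $I+YY^T=(I+\eta S)^{-1}G(I+\eta S)^{-T}$. The norm of a triangular Toeplitz matrix is at most the maximum modulus of its symbol. As $\rho>\eta$,

$$\sqrt{1+\|Y\|^2}=\sqrt\mu\,\|(I+\eta S)^{-1}(I+\rho S)\|\le\sqrt\mu\,\max_{|\zeta|=1}\left|\frac{1+\rho\zeta}{1+\eta\zeta}\right|=\sqrt\mu\,\frac{1+\rho}{1+\eta}=\sec\theta .$$

So the limit of $\theta(U)$ is at most $\theta$.

Third, $(G^{-1})_{0j}=(-\rho)^j/\mu$. Since $\|\Pi w_j\|\le1$ and $c_1\ge\sqrt{1-\eta^2}\,\sin(\theta/2)$, the limit of $\gamma$ is at least $c_1\rho^j/\mu\ge K\rho^j$.

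Now carry out the construction with slightly smaller values of $\theta$ and $\eta$, and take $\delta$ small. Then $U,U^T\in\mathcal G(p,\eta,\theta)$ and $\gamma\ge\sqrt{1-\varepsilon}\,K\rho^j$. Apply (2.5) and (2.6). □

This shows how abruptly the conclusion of [1, Thm. 2.4] is lost. If (1.2) holds and $\theta(A)=0$, the residuals $p(A)^kb$ converge to $r_*$ with no transposed products. For any $\theta>0$, however small, reaching accuracy $\sigma$ with $o(n)$ products requires in the worst case at least

$$(1-o(1))\,\frac{m\log(1/\sigma)}{\log(1/\eta)}$$

transposed products as $\sigma\to0$. To leading order, this is the number of steps that (1.2) guarantees for a complete GMRES solve to the same accuracy.

## 3. Practical attainment of the bounds

The matching methods combine polynomial preconditioning with classical iterations. Let $A\in\mathcal G(p,\eta,\theta)$ with $\deg p\le m$, and set

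$$\psi(\lambda)=\frac{1-p(\lambda)}{\lambda},\qquad B=A\psi(A)=I-p(A).$$

A product with $B$ or $B^T$ costs at most $m$ products with $A$ or $A^T$, respectively. Let $P$ be the projector onto $\mathcal R(A)$ along $\mathcal N(A)$. In an orthonormal basis adapted to $\mathcal R(A)\oplus\mathcal N(A^T)$,

$$P=\begin{pmatrix}I&W\\0&0\end{pmatrix},\qquad B=BP=\begin{pmatrix}B_1&B_1W\\0&0\end{pmatrix},\qquad \|W\|=\tan\theta(A),\quad\|I-B_1\|\le\eta .\tag{3.1}$$

For $\eta=0$ we have $B=P$. Preconditioning a singular matrix into a projector by a generalized inverse is studied by Jiao and Chen [8].

We use two standard facts about conjugate gradients on the normal equations [12].

- Starting from a residual $r_0$, $j$ steps of CGNR for $\min_y\|b-By\|$ give the smallest residual of the form $\varphi(BB^T)r_0$ with $\deg\varphi\le j$ and $\varphi(0)=1$.
- If $\|B\|\,\|B^+\|\le\kappa$, these steps reduce the distance to the least-squares residual at least by the factor $2((\kappa-1)/(\kappa+1))^j$. On a consistent system, CGNE started from zero does the same for the distance to the pseudo-inverse solution.

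Each step of either method uses one product with $B$ and one with $B^T$.

**THEOREM 3.1.** *There are $(t,2t+3m)$-methods that, for every $A\in\mathcal G_m(\theta)$ and with probability one, achieve*

$$\|r-r_*\|\le\frac{2\tau^L}{1-\tau^{2L}}\,\|r_*\|\quad\text{for any }b,\qquad
\|x-x_*\|\le\frac{2\tau^L}{1+\tau^2}\,\|x_*\|\quad\text{for any }b\in\mathcal R(A).$$

*No randomness is needed if $p$ is known.*

*Proof.* To find $p$, run GMRES from zero with right-hand side $Ag$, where $g$ is standard Gaussian. Outside a finite union of proper subspaces of $\mathcal R(A)$, every vector has the same minimal polynomial as $A|_{\mathcal R(A)}$. So, almost surely, the final residual polynomial $p$ annihilates $\mathcal R(A)$. This costs at most $m+1$ products with $A$, and gives $B=P$.

*Least squares.* Write $b=(b_1,b_2)$ in the basis of (3.1), so that $r_*=(0,b_2)$. Apply $j$ steps of CGNR to $\min_y\|b-Py\|$, starting from $y=b$, and return $x=\psi(A)y$. The initial residual is $(-Wb_2,b_2)$. Hence

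$$\|r-r_*\|\le\|\varphi(I+WW^T)Wb_2\|\le\max_{0\le s\le\tan\theta}|s\,\varphi(1+s^2)|\;\|r_*\|$$

for every $\varphi$ of degree at most $j$ with $\varphi(0)=1$. With $T_L$ the Chebyshev polynomial, define such a $\varphi$ by

$$s\,\varphi(1+s^2)=\mathrm i\,T_L(s\cot\theta)\,/\,T_L(\mathrm i\cot\theta).$$

The right side is a real odd polynomial in $s$, and setting $s=\mathrm i$ shows that $\varphi(0)=1$. Since $|T_L(\mathrm i\cot\theta)|=(\tau^{-L}-\tau^L)/2$, the first bound follows. The total number of products is at most $(m+1)+m+2jm+(m-1)\le2t+3m$, and at most $jm$ of them are transposed.

*Pseudo-inverse solution.* Compute $x_\#=\psi(A)b=Px_*$, and let $\Delta=P^T-P$. Since $P^Tx_*=x_*$,

$$(I-\Delta)x_*=x_\#.$$

This is a form of the Kerzman–Stein identity [9]. The matrix $\Delta$ is skew-symmetric, with $\|\Delta\|\le2\alpha$. We use the extremal polynomials of Freund and Ruscheweyh [6] for such systems and verify their bound directly.

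Put $F(\zeta)=\zeta^{L-2}(\zeta+\tau)^2$, and define $\varphi$ by

$$\varphi\big(\alpha(\zeta-\zeta^{-1})\big)=\frac{F(\zeta)+F(-1/\zeta)}{F(1/\tau)} .$$

Each $\zeta^k+(-1/\zeta)^k$ is a real polynomial of degree $|k|$ in $\zeta-\zeta^{-1}$. So $\varphi$ is a real polynomial of degree at most $L$, and setting $\zeta=1/\tau$ gives $\varphi(1)=1$. For $|\zeta|=1$, the numerator has modulus at most $|\zeta+\tau|^2+|\bar\zeta-\tau|^2=2(1+\tau^2)$. The denominator is $\tau^{-L}(1+\tau^2)^2$. Therefore $|\varphi|\le2\tau^L/(1+\tau^2)$ on the segment $[-2\alpha\mathrm i,2\alpha\mathrm i]$.

Return $x=\chi(\Delta)x_\#$, where $\chi(\lambda)=(1-\varphi(\lambda))/(1-\lambda)$. Then $x_*-x=\varphi(\Delta)x_*$, which proves the second bound.

It remains to count products. We have $\deg\chi\le2j$, and the vectors $\Delta^kx_\#$ lie alternately in $\mathcal R(A)$ and $\mathcal N(A^T)$. On these spaces $\Delta$ acts as $P^T-I$ and as $-P$, respectively. So $j$ products with each of $P^T$ and $P$ suffice. □

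Theorems 2.4 and 3.1 together establish (1.3).

For $t<m$, GMRES itself attains the first bound. Started from zero, it has residual norm at most $\|p(A)b\|$ after $m$ steps, or at an earlier breakdown. By (3.1), $\|p(A)b\|=\|(I-P)b\|\le\sec\theta\,\|r_*\|$, and this is equivalent to $\|r-r_*\|\le\tan\theta\,\|r_*\|$. Theorem 2.4 shows that the factor $\sec\theta$ cannot be lowered by any method with $m-1$ transposed products and $o(n)$ products in all. For a consistent system and $t<m$, the optimal output above is the GMRES solution $x_\#$ multiplied by $\cos^2\theta$.

**THEOREM 3.2.** *Let $p$ be known and of degree $m$. There are deterministic $(t,2t+m)$-methods that, for every $A\in\mathcal G(p,\eta,\theta)$, achieve*

$$\|r-r_*\|\le2\rho^j\|b\|\quad\text{for any }b,\qquad \|x-x_*\|\le2\rho^j\|x_*\|\quad\text{for any }b\in\mathcal R(A).$$

*Proof.* By (3.1), $B$ has the same range and null space as $A$, and its nonzero singular values lie in $[\,1-\eta,\ (1+\eta)\sec\theta\,]$. By (1.4), $\|B\|\,\|B^+\|\le(1+\rho)/(1-\rho)$.

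For the first bound, apply $j$ steps of CGNR from zero to $\min_y\|b-By\|$, and return $\psi(A)y$. For the second, apply $j$ steps of CGNE from zero to $Bx=\psi(A)b$, whose pseudo-inverse solution is $x_*$. □

When $p$ has real zeros, the bounds of Theorems 2.5 and 3.2 differ by a factor independent of $m$ and $t$. Thus $\rho$ is the optimal convergence factor per $m$ transposed products.

## 4. Numerical illustrations

The following values are exact evaluations of the formulas above. We take $\theta=\pi/3$, so that $\tau^2=1/3$ and $\alpha^2=3/4$.

*Illustration 4.1.* Since $\|r\|^2=\|r_*\|^2+\|r-r_*\|^2$, the first formula in (1.3) is equivalent to $\|r\|/\|r_*\|=(1+\tau^{2L})/(1-\tau^{2L})$. Table 1 gives the first three steps.

| Transposed products | $\lVert r\rVert/\lVert r_*\rVert$ | $\lVert x-x_*\rVert/\lVert x_*\rVert$ |
|---|---|---|
| $0\le t<m$ | $2$ | $\sqrt3/2$ |
| $m\le t<2m$ | $14/13$ | $\sqrt3/6$ |
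| $2m\le t<3m$ | $122/121$ | $\sqrt3/18$ |

TABLE 1. *Optimal worst-case ratios on $\mathcal G_m(\pi/3)$ as $n\to\infty$, with $2t+3m\le q=o(n)$.*

The middle row can be checked against (2.7). In case (a), the squared weights are $(3/2,\,3/4,\,3/2)$ and $D_2=13/4$. The squared error is $27/169=(14/13)^2-1$. In case (b), the squared weights are $(1,\,1,\,3/2)$, with $D_2=3$ and $D_3=6$. The squared error is $1/12$.

*Illustration 4.2.* Suppose that $p$ only contracts the range by $\eta=1/3$. Then $\rho=3/5$, $\mu=25/9$ and $c_1=2/3$. The proofs of Theorems 2.5 and 3.2 place the limiting optimal errors between $\tfrac6{25}(3/5)^j$ and $2(3/5)^j$. The convergence factor has risen from $1/3$ under exact termination to $3/5$.

## 5. Summary discussion

In the worst case, the condition $\mathcal N(A)=\mathcal N(A^T)$ of Brown and Walker limits every method that has few transposed products and $o(n)$ products in all. On index-one matrices for which GMRES solves consistent systems in $m$ steps, the optimal errors are given by (1.3). They depend only on the angle between the two null spaces and on $\lfloor t/m\rfloor$. The GMRES residual is optimal until $m$ transposed products are available. If a known residual polynomial with real zeros only contracts the range by $\eta$, the optimal convergence factor per $m$ transposed products is $(\tau^2+\eta)/(1+\tau^2\eta)$.

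All of these results assume exact arithmetic, and the lower bounds require the dimension condition (2.1). For fixed $m$ and $t$, the hard matrices have nullity proportional to $n$. We make no optimality claim for small nullity, or when a basis of $\mathcal N(A^T)$ is supplied, as it is in the projection remedy of [1]. For $\eta>0$ we have determined the convergence factor but not the exact constant.
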